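# STOFF: Stable (1 − 1/e − ε)-Approximate Task Offloading for Multi-UAVs with Heterogeneous Demands

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unmanned aerial vehicles (UAVs) that share edge nodes of limited capacity must solve a generalized assignment problem (GAP) whenever their links or reward estimates change. The assignment stage of the DELOFF scheme guarantees half of the optimum, and one lost link can make it reassign every UAV. In this paper, we develop a decentralized, history-independent, randomized scheme named STOFF for GAP with arbitrary utilities, arbitrary demands and exact capacities. Its expected approximation ratio is $1-1/e-\varepsilon$. If each UAV has at most $\Delta\ge3$ links, a change of size $d$ in the utilities displaces links of expected total utility at most $(\ln\Delta)^{O(\varepsilon^{-11})}d$, whatever the size of the network. The scheme also solves the configuration linear program within a factor $1-\varepsilon$, in expectation, with the same stability. Finally, we prove that the displacement must be linear in the number of UAVs for integral ratios sufficiently close to one, and for every constant ratio if capacities are replaced by general downward-closed constraints.

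**Keywords:** unmanned aerial vehicle; computation offloading; generalized assignment; ping-pong effect; sensitivity

## 1. Introduction

UAVs can offload their tasks to edge servers or to helper terminals. Zhu et al. [1] model the choice of nodes as a GAP and propose DELOFF to learn a solution. In each epoch, DELOFF discards the old assignment and visits the nodes in turn. Each node solves a knapsack problem over the improvements that it can offer. A central concern of [1] is that mobility causes disconnections and repeated handovers, so weak links are screened out beforehand.

Screening the links does not make the assignment itself stable. Three issues remain:

(a) **Handover cascades.** Suppose that helper $s$ can serve UAV $s$ with utility $1$ or UAV $s+1$ with utility $0.9$. The sweep gives UAV $s$ to helper $s$. If the first link is lost, helper 1 takes UAV 2, helper 2 then prefers UAV 3, and every UAV is affected.

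(b) **Reward gaps.** The analysis in [1] controls the effect of estimation errors through a positive gap between rewards. Similar links can make this gap arbitrarily small.

(c) **Heterogeneous demands.** Replacing one task on a server can change several other tasks there, so a disturbance can multiply as it travels.

We therefore ask whether an assignment computed from the current instance alone can be both stable and about as good as that of the best centralized approximation algorithms. Our contributions are as follows.

- We obtain the expected ratio $1-1/e-\varepsilon$ for all GAP instances, with a Lipschitz constant that is polylogarithmic in $\Delta$ for each fixed $\varepsilon$ (Theorem 1). No reward gap or extra capacity is needed. Messages pass only between UAVs and their nodes.
- With the same stability, we obtain the expected ratio $1-\varepsilon$ for the configuration linear program (LP), and for GAP itself when every task needs at most a fraction $(\varepsilon/30)^3$ of a node.
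- We show that integral ratios close to one need a linear Lipschitz constant (Theorem 2). For general downward-closed constraints, so does every constant ratio (Theorem 3).

Section 2 reviews related work, and Section 3 gives the model. Section 4 presents a pre-screening mechanism, on which Section 5 builds STOFF. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Related Work

Some studies address the approximation ratio. The sweep used in [1], and earlier by Wang et al. [2], is the algorithm of Cohen et al. [3]. Fleischer et al. [4] obtained $1-1/e-\varepsilon$ from the configuration LP, and Calinescu et al. [5] obtained it by continuous greedy. Feige and Vondrák [6] improved on $1-1/e$ by a very small constant. These works give no stability guarantee. The methods of [3–5] apply to arbitrary downward-closed constraints, given an oracle for one node. By Theorem 3, no method of that generality can be stable.

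Other studies address stability. Varma and Yoshida [7] introduced the average sensitivity of graph algorithms. Kumabe and Yoshida [8] introduced the Lipschitz criterion used here and achieved a constant ratio for matching. For unweighted matching, Yoshida and Zhang [9] achieved the ratio $1-\varepsilon$ with sensitivity $\Delta^{O(1/\varepsilon)}$, where $\Delta$ bounds all degrees. A single knapsack is treated under random deletions in [10]. The bounds of Liu et al. [11] for packing programs grow polynomially with the instance size. Fleming and Yoshida [12] proved polynomial lower bounds for constraint satisfaction. We know of no published constant-factor algorithm for GAP with a polylogarithmic Lipschitz constant.

We borrow several ideas. The multiplicative offers in Section 4 resemble proportional allocation [13]. Their analysis uses substitutability and the law of aggregate demand [14], together with the principle that monotone conservative maps are nonexpansive [15]. Section 5 uses the heavy/light split of [10,16], randomly shifted rounding [8], the decomposition by utility levels of [17], and the Frank–Wolfe method [18]. Deriving sensitivity bounds from locally testable codes is an idea of Yoshida and Zhang [19].

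In this paper, the main new step is to replace each knapsack by queues that do not amplify disturbances and still retain a nearly optimal packing. The true knapsacks, which can amplify disturbances, are then solved in a number of iterations that depends only on $\varepsilon$.

## 3. System Model and Problem Formulation

### 3.1. System Model

There are $H$ UAVs and a finite set of nodes. Each pair $j=(h,s)$ has a utility $u_j\ge0$, measured as the gain over local computing. It also has a demand $c_j\in(0,1]$, measured as a fraction of the capacity of node $s$. A helper is a node at which all demands equal 1.

A pair with $u_j>0$ is a *link*. Unusable pairs have utility zero. Every UAV has at most $\Delta$ links, where $\Delta\ge3$ is known. The set $E_s$ of links at node $s$ may be arbitrarily large.

We write $u(A)=\sum_{j\in A}u_j$, and likewise for other vectors. A subset of $E_s$ is *feasible* if its total demand is at most 1. An *assignment* is a set of links that is feasible at each node and contains at most one link of each UAV. All ties are broken by fixed orders.

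### 3.2. Problem Formulation

Let $P$ consist of the vectors $x$ that sum to at most 1 at each UAV and whose restriction to each $E_s$ is a convex combination of indicators of feasible sets. The configuration LP has value
$$\mathrm{LP}=\max_{x\in P}\langle u,x\rangle,$$
which is at least the utility of every assignment.

A scheme draws its random numbers once, independently of the instances, and then maps each $u$ to an assignment $A(u)$. It is **$L$-stable** if, for all instances $u,u'$,
$$\mathbb E\,\big\|u\cdot\mathbf 1_{A(u)}-u'\cdot\mathbf 1_{A(u')}\big\|_1\le L\,\|u-u'\|_1. \tag{1}$$
Products are coordinatewise, and both runs use the same random numbers. The left side counts the full utility of every dropped or added link. For a fractional output, the output vector replaces the indicator.

Our goal is a large expected utility together with a small Lipschitz constant $L$. Fix $0<\varepsilon<1/2$. Table 1 lists the parameters.

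**Table 1.** Parameter settings.

| Symbol | Value | Meaning |
|---|---|---|
| $\delta$ | $\varepsilon/30$ | Internal accuracy |
| $C$ | $18\delta^{-3}$ | Load limit in pre-screening |
| $T$ | $\lceil2\ln\Delta\rceil$ | Number of offer updates |
| $\eta$ | $\delta^{10}/162$ | Step size |
| $R$ | $\lceil\eta^{-1}\ln(1/\delta)\rceil$ | Number of iterations |

## 4. Offer-Based Offloading Pre-Screening

The input to pre-screening is a collection of disjoint *groups*. A group $g$ consists of links of one UAV that share a weight $w_g$, which is an integer power of $1+\delta$. Links outside the groups have weight zero and are ignored.

Each node sorts its links into *queues*:

- The *small* links, those with $c_j\le\delta$, form one queue in order of decreasing density $w_j/c_j$.
- The other links are *large*. The large links of each weight form one queue in order of increasing demand.

Put $\ell_j=\min\{c_j,\delta\}$. Given offers $a_j\in[0,1]$, a queue accepts the amounts
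$$z_j(a)=\min\Big\{a_j,\ \frac1{\ell_j}\Big(3-\sum_{i\prec j}\ell_ia_i\Big)_+\Big\}, \tag{2}$$
where $i\prec j$ means that $i$ precedes $j$ in that queue.

The ratio $w_j/\ell_j$ is nonincreasing along every queue. Hence $z(a)$ maximizes $\langle w,z\rangle$ subject to $0\le z\le a$ and to $\sum\ell_jz_j\le3$ in each queue. This fact and (2) show that, whenever $a'\le a$,
$$\langle w,z(a')\rangle\le\langle w,z(a)\rangle,\qquad z_j(a')\ge\frac{a'_j}{a_j}\,z_j(a)\quad\text{if }a_j>0. \tag{3}$$

**Algorithm 1. Offer-based pre-screening**

1. Set $q_g^0=1/\Delta$ for every group.
2. For $t=0,\dots,T$, each group offers $q_g^t$ on all its links. The nodes return the accepted amounts $z^t$, and the group computes its load $y_g^t=\sum_{j\in g}z_j^t$. If $t<T$, it sets
$$q_g^{t+1}=\min\{1,\ q_g^t\exp(1-y_g^t/C)\}.$$
3. Put $z=z^T$. Output the shortlist $Z=\{j:\theta_j<z_j\}$, where the $\theta_j$ are independent and uniform on $[0,1)$.

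Call a group *open* if $q_g^T=1$ and *closed* otherwise. Write $W=\langle w,z\rangle$.

**Lemma 1.** *All loads are at most $C$, and $\sum_{g\text{ closed}}w_g\le2W/C$.*

**Proof.** The initial loads are at most 1. If all loads at step $t$ are at most $C$, then $q^{t+1}\ge q^t$. By (3),
$$y_g^{t+1}\le y_g^t\exp(1-y_g^t/C)\le C.$$
Thus the offers never decrease, and (3) also gives $\langle w,z^t\rangle\le W$.

The offer of a closed group is never truncated at 1, so $\sum_{t<T}(1-y_g^t/C)<\ln\Delta\le T/2$. Its average load over these $T$ steps therefore exceeds $C/2$. Multiplying by $w_g$ and summing over the closed groups proves the claim. □

**Lemma 2.** *Deleting one group, of weight $w_0$, changes $Z$ to a set $Z'$ with*
$$\mathbb E\,w(Z\triangle Z')\le2C(T+1)w_0.$$

**Proof.** Primes denote the run in which the deleted group always offers zero. Sums over $g$ below exclude that group. Put $d_g^t=\ln(q_g^t/q_g'^t)$. We show by induction that
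$$d_g^t\ge0,\qquad\sum_gw_gd_g^t\le tw_0. \tag{4}$$

Both statements hold at $t=0$. Assume them at step $t$, and omit the superscript. Before truncation at 1, the logarithms of the next offers differ by
$$\tilde d_g=d_g+(y'_g-y_g)/C.$$
By (3), $y'_g\ge e^{-d_g}y_g$. Since $y_g\le C$, we get $\tilde d_g\ge d_g-(1-e^{-d_g})\ge0$. Truncation then gives $0\le d_g^{t+1}\le\tilde d_g$.

The first inequality in (3) gives $\sum_gw_g(y'_g-y_g)\le Cw_0$, because the deleted group has load at most $C$. So the weighted sum in (4) grows by at most $w_0$, which completes the induction.

At step $T$, (3) and (4) yield
$$\sum_jw_j(z_j-z'_j)_+\le Cw_0+\sum_gw_gy_g(1-e^{-d_g})\le C(T+1)w_0.$$
Since $\langle w,z'\rangle\le\langle w,z\rangle$, the total weighted increase is at most this total decrease. Finally, $\Pr[j\in Z\triangle Z']=|z_j-z'_j|$. □

Let $\mathrm{opt}_s$ be the largest weight of a feasible subset of $Z\cap E_s$, and put $V=\sum_s\mathbb E\,\mathrm{opt}_s$.

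**Lemma 3.** *We have $W\le9\delta^{-2}V$. Moreover, $V\ge(1-3\delta)\langle w,x\rangle$ for every $x\in P$.*

**Proof.** Fix a node $s$, and consider its small queue first. Keep each shortlisted link independently with probability $1/6$. Given that $j$ is kept, the other kept links have expected demand at most $1/2$. By Markov's inequality, the kept set is then feasible with probability at least $1-1/(2-2\delta)\ge1/3$. This queue therefore contributes at most $18\,\mathbb E\,\mathrm{opt}_s$ to $W$.

A large queue has accepted mass $\mu\le3/\delta$, so it meets $Z$ with probability at least
$$1-e^{-\mu}\ge\frac{\mu}{1+\mu}\ge\frac{\delta\mu}4.$$
The weights of the large queues that meet $Z$ are distinct powers of $1+\delta$, each at most $\mathrm{opt}_s$. Their sum is at most $2\,\mathrm{opt}_s/\delta$. Hence the large queues contribute at most $8\delta^{-2}\mathbb E\,\mathrm{opt}_s$ to $W$. This proves the first claim.

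Next, let $O\subseteq E_s$ be a feasible set of links from open groups. We show that
$$\mathbb E\,\mathrm{opt}_s\ge(1-\delta)^2w(O). \tag{5}$$

Call a queue $D$ *bad* if $\sum_{j\in D}\ell_jz_j=3$ but $\ell(Z\cap D)<1$. The variance of $\ell(Z\cap D)$ is at most $3\delta$, so $D$ is bad with probability at most $\delta$ by Chebyshev's inequality. Remove the links in bad queues from $O$. The remaining set $O'$ has expected weight at least $(1-\delta)w(O)$.

Suppose that a queue $D$ contains a link $j\in O'\setminus Z$. This link was offered in full, but $z_j<1$. By (2), the queue has used its whole budget, and every link of $Z\cap D$ precedes $j$. As $D$ is not bad, $\ell(Z\cap D)\ge1\ge\ell(O'\cap D)$. Therefore
$$\ell((Z\setminus O')\cap D)\ge\ell((O'\setminus Z)\cap D). \tag{6}$$

If $D$ is a large queue, (6) lets us replace the missing links by distinct links of $Z\setminus O'$ with equal weight and no greater demand.

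If $D$ is the small queue, let $\rho$ be the largest density of a missing link. Every link of $Z\cap D$ has density at least $\rho$. By (6), we can refill the space of the missing links to within $\delta$, losing weight at most $\delta\rho$. Also, $Z\cap D$ has a feasible subset of demand at least $1-\delta$, so $\mathrm{opt}_s\ge(1-\delta)\rho$.

These replacements give $\mathrm{opt}_s\ge w(O')-\frac{\delta}{1-\delta}\mathrm{opt}_s$, that is, $\mathrm{opt}_s\ge(1-\delta)w(O')$. Taking expectations proves (5).

Finally, decompose $x$ into feasible sets at each node and discard the links of closed groups. Since $x$ has mass at most 1 on each group, Lemma 1 bounds the loss by $2W/C\le\delta V$. By (5), $V\ge(1-\delta)^2(\langle w,x\rangle-\delta V)$, which implies the second claim. □

## 5. Decentralized Stable Solution for Task Offloading

### 5.1. Stable Task Selection at One Node

A node must select a feasible subset of a set $X$ of links with positive weights. Let $\mathrm{opt}$ and $v$ be the integral and fractional knapsack optima, so that $\mathrm{opt}\le v\le2\,\mathrm{opt}$. Put $K(\emptyset)=\emptyset$. Otherwise define $K(X)$ as follows, using independent uniform shifts $\zeta_1,\zeta_2\in[0,1)$.

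1. Round $v$ down to a number $\sigma\in2^{\mathbb Z+\zeta_1}$, and put $\gamma=\delta\sigma$. Links of weight above $\gamma$ are *heavy*, and the others are *light*.
2. For each integer $0\le a\le2\delta^{-2}$, use dynamic programming to find a feasible heavy set $S_a$ of least demand with $\sum_{j\in S_a}\lfloor w_j/(\delta\gamma)\rfloor=a$. Ignore $a$ if no such set exists.
3. Let $b_a$ be the fractional optimum of the light links for capacity $1-c(S_a)$. Round it down to $\beta_a\in\gamma(\mathbb Z+\zeta_2)$.
4. Choose $a$ to maximize $a\delta\gamma+\beta_a$. Return $S_a$ together with the longest prefix of the light links, by decreasing density, whose weight is at most $\beta_a$. The prefix is empty if $\beta_a<0$.

**Lemma 4.** *The set $K(X)$ is feasible and has weight at least $(1-8\delta)\mathrm{opt}$. For any two subsets $X,X'$ of the weighted links at a node,*
$$\mathbb E\,w(K(X)\triangle K(X'))\le13\delta^{-3}w(X\triangle X').$$

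**Proof.** Feasibility follows from $\beta_a\le b_a$. An optimal set has at most $2/\delta$ heavy links, so rounding their weights loses at most $2\gamma$. Rounding $b_a$ and taking an integral prefix each lose at most $\gamma$. The total loss is at most $4\gamma\le8\delta\,\mathrm{opt}$.

By the triangle inequality, it suffices to treat $X'=X\cup\{j\}$. Then $v\le v'\le v+w_j$, and the two outputs always differ by weight at most $2v'$. This settles the case $w_j>\delta v'/4$.

Otherwise $v\ge v'/2$, and $\Pr[\sigma\ne\sigma']\le\log_2(v'/v)\le3w_j/v'$. This event contributes at most $6w_j$.

Now fix $\zeta_1$ with $\sigma=\sigma'$. Then $\gamma>\delta v'/2$, so $j$ is light and the sets $S_a$ are unchanged. Each $b_a$ changes by at most $w_j$. Thus some $\beta_a$ changes with probability at most $3\delta^{-2}w_j/\gamma$, and this event contributes at most $12\delta^{-3}w_j$.

If no $\beta_a$ changes, both runs choose the same $a$. For a light link $i\in X$, let $\pi_i$ be the weight of the light prefix ending at $i$. The status of $i$ can change only if $\pi_i\le v$ and $[\pi_i,\pi_i+w_j)$ contains a point of $\gamma(\mathbb Z+\zeta_2)$. The latter event has probability at most $w_j/\gamma$. Including $j$ itself, this case contributes at most $w_j+vw_j/\gamma\le(1+2/\delta)w_j$. Adding the three contributions proves the bound. □

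### 5.2. The Proposed STOFF Algorithm

Each UAV $h$ first rounds its positive utilities down to the grid $(1+\delta)^{\mathbb Z+\xi_h}$, where $\xi_h$ is uniform on $[0,1)$. Denote the result by $\hat u$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\min\{1,(1-y)_+/\delta\}$. This function is concave, its derivative is $(1/\delta)$-Lipschitz, and
$$(1-\delta)\min\{y,1\}\le\varphi(y)\le\min\{y,1\}.$$
We maximize the concave potential
$$F(x)=\sum_h\int_0^\infty\varphi(x_h(\tau))\,d\tau,\qquad x_h(\tau)=\sum_{j\text{ at }h:\ \delta\hat u_j<\tau\le\hat u_j}x_j.$$
Its partial derivatives are
$$\partial_jF(x)=\int_{\delta\hat u_j}^{\hat u_j}\varphi'(x_h(\tau))\,d\tau\le\hat u_j. \tag{7}$$
The lower limit prevents a link of very small utility from affecting a link of large utility.

**Algorithm 2. STOFF**

Start from $x^0=0$. For $r=1,\dots,R$, perform the following steps with independent random numbers.

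1. Compute $m=\nabla F((1-\eta)x^{r-1})$.
2. Group the links of each UAV by their value of $\hat u$. Let $w_g$ be the common value of $m$ on group $g$, rounded down to a power of $1+\delta$. Omit the group if that common value is zero or if $w_g<\delta\hat u_g$.
3. Run Algorithm 1 and set $A^r=\bigcup_sK(Z\cap E_s)$.
4. Set $x^r=(1-\eta)x^{r-1}+\eta\mathbf 1_{A^r}$.

Then form three outputs, using further independent random numbers.

- **Assignment $A$.** Each node $s$ selects $A^r\cap E_s$ with probability $\eta(1-\eta)^{R-r}$, and selects nothing with the remaining probability. Each UAV keeps its selected link of largest $\hat u$.
- **Fractional solution $\bar x$.** Each UAV lays out consecutive intervals of lengths $x_j^R$, starting at zero, in order of decreasing $\hat u_j$. The length of interval $j$ inside $[0,1)$ is $\bar x_j$.
- **Assignment $B$.** Each UAV draws a uniform point of $[0,1)$ and picks the link, if any, whose interval contains it. With $Y$ denoting the picked links, set $B=\bigcup_sK(Y\cap E_s)$, using the weights $\hat u$.

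Every step is local to a UAV or a node. The algorithm uses $O(RT)=O(\varepsilon^{-11}\ln\Delta)$ communication rounds and polynomially many operations on real numbers.

### 5.3. Utility and Stability Analysis

**Theorem 1.** *Let $0<\varepsilon<1/2$ and $\Delta\ge3$. There is $L=(\ln\Delta)^{O(\varepsilon^{-11})}$ such that the following hold for all instances with at most $\Delta$ links per UAV.*

1. *$\bar x\in P$ and $\mathbb E\langle u,\bar x\rangle\ge(1-\varepsilon)\mathrm{LP}$.*
2. *$\mathbb E\,u(A)\ge(1-1/e-\varepsilon)\mathrm{LP}$.*
3. *If every link has $c_j\le(\varepsilon/30)^3$, then $\mathbb E\,u(B)\ge(1-\varepsilon)\mathrm{LP}$.*
4. *All three outputs are $L$-stable. When one UAV $h$ joins or leaves, the left side of (1) is at most $L\max_su_{h,s}$.*

**Proof.** *Progress of the potential.* Condition on the shifts $\xi_h$. Let $x^*\in P$ maximize $\langle\hat u,x\rangle$, and call its value $U$. Then $U\ge(1-\delta)\mathrm{LP}$ and $F(x^*)\ge(1-2\delta)U$.

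Condition also on the iterations before $r$, and put $\tilde x=(1-\eta)x^{r-1}$. Let $n_h(\tau)$ count the links $j\in Z$ of UAV $h$ with $\delta\hat u_j<\tau\le\hat u_j$. Since $A^r\subseteq Z$ and $w\le m$, the smoothness of $\varphi$ gives
$$F(x^r)\ge F(\tilde x)+\eta\,w(A^r)-\frac{\eta^2}{2\delta}\sum_h\int_0^\infty n_h(\tau)^2\,d\tau. \tag{8}$$

At most $1+\ln(1/\delta)/\ln(1+\delta)\le\delta^{-2}$ groups contribute to $n_h(\tau)$. By Lemma 1, it is a sum of independent indicators with mean at most $C\delta^{-2}$. Hence $\mathbb E\,n_h(\tau)^2\le2C\delta^{-2}\,\mathbb E\,n_h(\tau)$. By Lemma 3,
$$\sum_h\int_0^\infty\mathbb E\,n_h(\tau)\,d\tau\le\langle\hat u,z\rangle\le W/\delta\le9\delta^{-3}V.$$
The term subtracted in (8) therefore has expectation at most $162\eta^2\delta^{-9}V=\eta\delta V$.

Lemma 4 gives $\mathbb E\,w(A^r)\ge(1-8\delta)V$. Step 2 ensures that $m_j-2\delta\hat u_j\le w_j\le\hat u_j$, where omitted links have $w_j=0$. Applying Lemma 3 again,
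$$\begin{aligned}\mathbb E\,F(x^r)&\ge F(\tilde x)+\eta(1-12\delta)\langle w,x^*\rangle\\&\ge F(\tilde x)+\eta\langle m,x^*\rangle-14\eta\delta U.\end{aligned}$$
By concavity,
$$F(\tilde x)+\eta\langle m,x^*\rangle\ge F(\tilde x+\eta x^*)\ge(1-\eta)F(x^{r-1})+\eta F(x^*).$$
Thus $\mathbb E\,F(x^r)\ge(1-\eta)F(x^{r-1})+\eta(1-16\delta)U$. Since $(1-\eta)^R\le\delta$, iterating gives
$$\mathbb E\,F(x^R)\ge(1-18\delta)\mathrm{LP}. \tag{9}$$

*Utility of the outputs.* At each node, $x^R$ is a convex combination of feasible sets. The same holds for $\bar x\le x^R$, because subsets of feasible sets are feasible. So $\bar x\in P$. Let $M_h(\tau)$ be the total $x^R$-mass on the links of $h$ with $\hat u_j\ge\tau$. Then
$$\langle\hat u,\bar x\rangle=\sum_h\int_0^\infty\min\{1,M_h(\tau)\}\,d\tau\ge F(x^R).$$
Together with (9), this proves part 1.

The nodes select their sets independently. In $A$, UAV $h$ therefore obtains rounded utility at least $\tau$ with probability at least
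$$1-e^{-M_h(\tau)}\ge(1-1/e)\min\{1,M_h(\tau)\}.$$
Integrating proves part 2.

For part 3, the links of $E_s$ enter $Y$ independently, and their expected total demand is at most 1. Keep each link of $Y\cap E_s$ independently with probability $1-2\delta$. Given that $j$ is kept, the demand of the other kept links has mean at most $1-2\delta$ and variance at most $\delta^3$. By Chebyshev's inequality, the kept set is then feasible with probability at least $1-\delta$. The knapsack optima on the sets $Y\cap E_s$ thus have expected sum at least $(1-3\delta)\langle\hat u,\bar x\rangle$. Lemma 4 and (9) give $\mathbb E\,u(B)\ge(1-29\delta)\mathrm{LP}$.

*Stability under deletions.* Fix the shifts $\xi_h$. Delete some links of one UAV, each of rounded utility at most $u_0$, and denote the new run by primes.

Every group passed to Algorithm 1 satisfies $\delta\hat u_g\le w_g\le\hat u_g$. By Lemmas 2 and 4, inserting or deleting one such group changes the result of step 3 by expected rounded utility at most $L_1\hat u_g$, where
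$$L_1=26\delta^{-4}C(T+1)=O(\delta^{-7}\ln\Delta).$$

By (7), a group $g$ can differ between the runs in iteration $r$ only in two ways:

- It contains a deleted link.
- Its UAV has a link $j\in A^k\triangle A'^k$, for some $k<r$, with $\hat u_g<\hat u_j/\delta$.

The groups of one UAV have distinct values on a geometric grid. Hence the values $\hat u_g$ of the first kind sum to at most $2u_0/\delta$, and those associated with a given $j$ sum to at most $2\hat u_j/\delta^2$.

We can pass from one input of step 3 to the other by deleting and reinserting the differing groups. The random numbers of iteration $r$ are independent of both inputs. With $D_r=\mathbb E\,\hat u(A^r\triangle A'^r)$, we obtain
$$D_r\le4L_1\delta^{-2}\Big(u_0+\sum_{k<r}D_k\Big),$$
and consequently
$$\sum_{r\le R}D_r\le(1+4L_1\delta^{-2})^Ru_0. \tag{10}$$

For any UAV, let $p$ be the largest rounded utility of its links in $\bigcup_r(A^r\triangle A'^r)$, with $p=0$ if there are none. Its links of value above $p$ have the same selections and intervals in both runs. Its contribution to $\hat u(A\triangle A')$ is therefore at most $2p$, and the same holds for $\hat u(Y\triangle Y')$. Lemma 4 transfers the bound from $Y$ to $B$. By (10), each of $A$, $Y$ and $B$ changes by expected rounded utility at most $L_2u_0$, where
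$$L_2=26\delta^{-3}(1+4L_1\delta^{-2})^R=(\ln\Delta)^{O(\varepsilon^{-11})}.$$
Since $u\le2\hat u$, this proves the bound for a UAV joining or leaving.

*Stability under general changes.* By the triangle inequality, we may change one coordinate at a time. We perform deletions first, which preserves the degree bound. Let the two values of the coordinate be $a<b$.

If their rounded values agree, the outputs agree and the distance in (1) is at most $b-a$. Otherwise we pass through the instance without this link. The conditional expected distance is then at most $b+4L_2b\le5L_2b$.

The rounded values differ with probability at most $4(b-a)/(\delta b)$. This is trivial for $b\ge2a$, and otherwise follows from the bound $\ln(b/a)/\ln(1+\delta)$. Thus $A$, $Y$ and $B$ satisfy (1) with $L=21L_2/\delta$.

Finally, $\bar x$ is the conditional expectation of $\mathbf 1_Y$ over the UAVs' uniform points. By Jensen's inequality, it inherits both stability bounds. □

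Suppose, for example, that all positive utilities lie in $[\underline r,\bar r]$ with $\underline r>0$. Then gaining or losing one link or one UAV reassigns at most $L\bar r/\underline r$ UAVs in expectation. Likewise, using estimates $\tilde u$ that are independent of the scheme's random numbers displaces expected utility at most $L\|\tilde u-u\|_1$, with no reward gap required.

## 6. Lower Bound Results

### 6.1. An Isoperimetric Estimate

Both lower bounds use a standard consequence of the entropy chain rule. Let $M\ge2$, and let $m$ be uniform on $[M]^b$. Obtain $m'$ by resampling one uniformly chosen coordinate.

**Lemma 5.** *If $f\ge0$ is supported on at most $M^{(1-\beta)b}$ points, then*
$$\mathbb E\,(f(m)-f(m'))_+\ge\frac\beta2\,\mathbb E\,f(m).$$

**Proof.** By integrating over level sets, we may assume that $f$ is the indicator of a nonempty set $X$. Condition on $m\in X$. Let $N$ count the points of $X$ that agree with $m$ outside the chosen coordinate.

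The entropies of the coordinates, each conditioned on all the others, sum to at most $\log|X|$. Hence $\lambda=1-\log_MN\in[0,1]$ has mean at least $\beta$. By concavity,
$$\Pr[m'\notin X]=\mathbb E(1-M^{-\lambda})\ge(1-1/M)\,\mathbb E\lambda\ge\beta/2.\qquad\square$$

### 6.2. Ratios Close to One

We use the following result of Dinur et al. [20]. There is a constant $0<\kappa\le1$ and, for infinitely many $n$, a binary linear code of length $n$ with these properties:

- Its dimension $b$ and its minimum distance are at least $\kappa n$.
- It is defined by parity checks of bounded size, and each bit occurs in a bounded number of checks.
- A word at Hamming distance $d$ from the code violates at least $\kappa d$ checks.

**Theorem 2.** *There is $\varepsilon_0>0$ such that, for infinitely many $H$, every $L$-stable scheme whose assignment has at least $1-\varepsilon_0$ times the optimal utility in expectation has $L=\Omega(H)$. This holds with bounded $\Delta$, two fixed positive utilities and two node-independent demands.*

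**Proof.** Order the bits so that each $m\in\{0,1\}^b$ is the prefix of a unique codeword $\chi(m)$. Express each parity check by the clauses that exclude its violating patterns. Add both unit clauses for each of the first $b$ bits. Let the constant $k$ bound the number of clauses containing any bit.

For each bit $i$, create nodes $(i,0)$ and $(i,1)$. Link a *bit UAV* of demand 1 and utility $k$ to both. For each clause, create a UAV of demand $1/k$ and utility 1, linked to the nodes $(i,a)$ such that setting bit $i$ to $a$ satisfies the clause. In instance $m$, the unit clauses that contradict $m$ have utility zero and are ignored.

Putting bit UAV $i$ on node $(i,1-\chi(m)_i)$ leaves room to serve all remaining clauses. The optimum therefore serves every UAV that has a link. Both its value and $H$ are $\Theta(n)$.

Fix the scheme's random numbers, and let $\Lambda(m)$ be its loss relative to the optimum. Define $x(m)_i=1$ if bit UAV $i$ is on $(i,0)$, and $x(m)_i=0$ otherwise. A clause violated by $x(m)$ is either unserved or served at a node whose bit UAV is unserved. Hence at most $\Lambda(m)$ clauses are violated. If $\chi(p)$ is a codeword nearest to $x(m)$, it follows that
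$$\operatorname{dist}(x(m),\chi(p))+\operatorname{dist}(m,p)\le3\Lambda(m)/\kappa.$$

For every $p\in\{0,1\}^b$, put
$$f_p(m)=\big(\kappa n/4-\operatorname{dist}(x(m),\chi(p))-\operatorname{dist}(m,p)\big)_+.$$
By the minimum distance, at most one $f_p(m)$ is positive. Each $f_p$ is supported in a ball of radius $b/4$, which has at most $2^{5b/6}$ points. For sufficiently small $\varepsilon_0$, averaging over $m$ and the random numbers gives $\mathbb E\sum_pf_p(m)\ge\kappa n/8$.

The instances $m$ and $m'$ are at distance at most 2. Lemma 5 now yields
$$\frac{\kappa n}{96}\le\mathbb E\sum_p(f_p(m)-f_p(m'))_+\le\mathbb E\operatorname{dist}(x(m),x(m'))+1\le2L+1.\qquad\square$$

### 6.3. General Node Constraints

**Theorem 3.** *Fix $0<\alpha\le1$. For infinitely many $H$, there is a single node with a downward-closed family of feasible sets on which every $L$-stable scheme with expected ratio $\alpha$ has $L=\Omega_\alpha(H)$. Utilities in $\{0,1\}$ suffice.*

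**Proof.** Put $M=\lceil2^{8/\alpha}\rceil$ and $Q=\lceil(2M)^{4/\alpha}\rceil$. Choose words $\chi(p)\in[Q]^b$, one for each $p\in[M]^b$, so that any two agree in at most $\alpha b/4$ positions. A greedy choice succeeds, because each word excludes at most a fraction $2^bQ^{-\alpha b/4}\le M^{-b}$ of all words.

The UAVs are the triples in $[b]\times[M]\times[Q]$, so $H=bMQ$. The feasible sets are the subsets of the sets
$$S_p=\{(i,p_i,\chi(p)_i):i\in[b]\}.$$
In instance $m$, UAV $(i,a,q)$ has utility 1 if $a=m_i$, and 0 otherwise. The optimum is $b$.

Fix the random numbers, and put $f_p(m)=(|A(m)\cap S_p|-\alpha b/4)_+$. At most one of these values is positive. If $f_p(m)>0$, then $m$ and $p$ agree in more than $\alpha b/4$ positions. So the support of $f_p$ has at most $2^bM^{(1-\alpha/4)b}\le M^{(1-\alpha/8)b}$ points.

The approximation guarantee gives $\mathbb E\sum_pf_p(m)\ge3\alpha b/4$. The instances $m$ and $m'$ are at distance at most $2Q$. By Lemma 5,
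$$2QL\ge\mathbb E|A(m)\setminus A(m')|\ge\mathbb E\sum_p(f_p(m)-f_p(m'))_+\ge\frac{3\alpha^2b}{64}.\qquad\square$$

## 7. Conclusions

For every fixed $\varepsilon$, generalized assignment admits a decentralized scheme with expected ratio $1-1/e-\varepsilon$ and a Lipschitz constant polylogarithmic in the number of links per UAV. Its configuration LP can be solved almost optimally with the same stability. Neither nearly optimal integral assignments nor general downward-closed constraints allow such a guarantee.

The bound is asymptotic, and its exponent is too large to predict handover counts in practical swarms. It remains open whether the exponent can be made independent of $\varepsilon$. The best ratio attainable with a polylogarithmic Lipschitz constant is also open; Theorems 1 and 2 place it between $1-1/e$ and $1-\varepsilon_0$.
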